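\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\arcosh}{arcosh}
\def\x{\mathbf{x}}
\def\w{\mathbf{w}}
\def\br{\mathbf{r}}
\def\W{\mathcal{W}}
\def\F{\mathcal{F}}
\def\B{\mathcal{B}}
\def\Rad{\mathfrak{R}}

\title{Sharp Dropout Rademacher Complexity of Deep Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dropout is a standard tool against overfitting, and a basic question is how much it reduces the complexity of a deep network. For norm-bounded networks, Gao and Zhou stated a Rademacher bound of order $\sqrt{q/n}$, where $n$ is the sample size and $q$ is the probability that an input--output path survives. We show that this bound is false, and we determine the true worst-case complexity for all three of their types of dropout, up to a factor depending only on the dropout rate. For $k$ hidden layers of width $m$ and large $n$, it is of order $\sqrt{qk\ln m/n}$, with asymptotically exact constant $\sqrt2$. We then prove that the width-dependent term decays as $1/\sqrt T$ when each example receives $T$ masks. What remains is $q/\sqrt n$, up to a factor of order $\sqrt k$. This rate is free of the width and has twice the exponent originally stated.
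\end{abstract}

Deep neural networks usually have far more parameters than training examples, so their success depends on the control of overfitting. Dropout provides such control by deleting random units \cite{HSK} or random weights \cite{WZZ} during training. A signal must survive the deletions in every layer to reach the output, which suggests that the effect of dropout compounds with depth.

Gao and Zhou \cite{GZ} expressed this through a Rademacher complexity in which every example carries its own random mask. Consider $k$ hidden layers of widths $m_1,\dots,m_k$. Let $p$ be the probability that a connection is active, let $q=p^{k+1}$, and let $\B$ be the product of the norm bounds and Lipschitz constants. Their main theorem \cite[Theorem 4]{GZ} states that
\begin{equation}\label{eq:GZ}
\Rad_n(\F_\W)\le \B\sqrt{q/n}.
\end{equation}

In this paper, we replace Eq.~\ref{eq:GZ} by two-sided estimates for the same networks. Write $H=\ln(2^{k+1}m_1\cdots m_k)$. Theorem~\ref{thm:deep} gives
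\[
\Rad_n(\F_\W)\le\B\big(\sqrt{2qH/n}+H/n\big),
\]
together with a refinement that is tight, up to a factor depending only on $p<1$, for every depth, every sample size and all widths $m_j\ge2$. In particular, Eq.~\ref{eq:GZ} fails by an unbounded factor. For equal widths $m$ and $k\le e^{\sqrt m}$, Theorem~\ref{thm:equal} evaluates the worst-case order as
\[
\B\min\Big\{1,\ \sqrt{\frac{qH}{n}}+\frac{H}{n\ln(e+H/(nq))}\Big\}.
\]

Training normally draws fresh masks in each pass over the data, and so it targets the loss averaged over masks. With $T$ masks per example, Theorem~\ref{thm:many} bounds the complexity by
\[
\B\Big(3q\sqrt{\frac{(k+1)\ln(2/p)}{n}}+2\sqrt{\frac{2qH}{nT}}+\frac{2H}{nT}\Big).
\]
For the fully averaged loss, the widths disappear and the factor $p^{(k+1)/2}$ in Eq.~\ref{eq:GZ} improves to $p^{k+1}$. This exponent is optimal.

\subsection*{Related Work}
Early generalization bounds for dropout \cite{McA,WZZ} gain a single factor of the retain probability. The closest work is \cite{GZ}, from which we take the model and the complexity measure. Zhai and Wang \cite{ZW} bounded the Rademacher complexity through norms of the weights and of the retain rates, at the price of a factor $2$ per layer. Other analyses use the regularizer induced by dropout \cite{MZGW,WKM,ABMS} or the contraction of information \cite{HG}. Arora et al.\ \cite{ABMS} also proved a lower bound, for a different class with one hidden layer. We know of no earlier matching lower bound for the complexity in \cite{GZ}, and of no earlier correction of Eq.~\ref{eq:GZ}.

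Without dropout, width-free bounds follow from layerwise norms and path norms \cite{NTS,GRS,BK,NN}. Our one-mask upper bound uses the idea of Golowich et al.\ \cite{GRS} of peeling layers inside an exponential moment. Our many-mask bound subtracts a weighted path norm inside the supremum. Such offsets come from Liang et al.\ \cite{LRS}, and Mou et al.\ \cite{MZGW} applied a variance offset to dropout. For relu and a linear loss, a gain of $p^k$ after averaging can already be deduced from path-norm bounds by convexity. Theorem~\ref{thm:many} covers Lipschitz losses and activations, and gains the full factor $p$ at the $L_2$-constrained input layer as well. Our lower bounds use Talagrand's minoration \cite{Tal} and the second moment method, as for cliques in random graphs \cite{BE}.

Section~\ref{sec:pre} fixes the model, and Section~\ref{sec:gen} derives general bounds from a moment condition. Section~\ref{sec:net} contains the estimates for networks. Section~\ref{sec:con} closes with open questions.

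\section{Preliminaries}\label{sec:pre}
Examples $(\x_i,y_i)$, $i\in[n]=\{1,\dots,n\}$, are i.i.d., with $\x_i\in\mathbb R^d$ and Euclidean norm $\|\x_i\|\le\hat B$. The network has $k\ge1$ hidden layers, and we set $m_0=d$ and $m_{k+1}=1$. The connection from unit $u$ of layer $j$ to unit $v$ of layer $j+1$ has a weight $w^{[j]}_{v,u}$ and a \emph{gate} $r^{[j]}_{v,u}\in\{0,1\}$. With $\odot$ denoting the entrywise product, the network computes
\[
z^{[1]}_v=\langle\w^{[0]}_v\odot\br^{[0]}_v,\x\rangle,\qquad
z^{[j+1]}_v=\sum_{u=1}^{m_j}w^{[j]}_{v,u}r^{[j]}_{v,u}\sigma(z^{[j]}_u),\qquad
f(\w,\x,\br)=z^{[k+1]}_1 .
\]
The activation $\sigma$ is $L$-Lipschitz with $\sigma(0)=0$. As in \cite{GZ}, we study $\F_\W=\{f(\w,\cdot,\cdot)\colon\w\in\W\}$ with
\[
\W=\{\w\colon\|\w^{[0]}_v\|\le B_0\text{ and }\|\w^{[j]}_v\|_1\le B_j\text{ for all }v\text{ and }j\in[k]\},
\]
and we put $\B=L^k\hat B\prod_{j=0}^kB_j$.

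Let $a^{[j]}_u$ and $b^{[j]}_{v,u}$ be independent Bern$(\rho)$ variables, $0<\rho\le1$. The three types of dropout are:
\begin{itemize}
\item Type I (units): $r^{[j]}_{v,u}=a^{[j]}_u$, and $p=\rho$.
\item Type II (weights): $r^{[j]}_{v,u}=b^{[j]}_{v,u}$, and $p=\rho$.
\item Type III (both): $r^{[j]}_{v,u}=a^{[j]}_ub^{[j]}_{v,u}$, and $p=\rho^2$.
\end{itemize}
All results below hold for all three types, because we use only two properties. Every gate is Bern$(p)$, and the families of gates leaving distinct units are mutually independent.

The collection $\br$ of all gates is a \emph{mask}. Masks $\br_i$, $\br_{it}$ and uniform signs $\epsilon_i$, $\epsilon_{it}$ are always independent of each other and of the examples. The dropout Rademacher complexity of \cite{GZ} is
\[
\Rad_n(\F_\W)=E\sup_{\w\in\W}\frac1n\sum_{i=1}^n\epsilon_if(\w,\x_i,\br_i).
\]

The loss $\ell$ is $1$-Lipschitz in its first argument, with $\ell(0,y)=0$. The latter is arranged by subtracting $\ell(0,y)$. This changes the generalization gap by a term independent of $\w$, which is zero for the logistic and hinge losses. Write $\bar\ell_\w(\x,y)=E_\br\ell(f(\w,\x,\br),y)$. The expected risk and the empirical risk with $T$ masks per example are
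\[
R(\w)=E\bar\ell_\w(\x,y),\qquad
\hat R_T(\w)=\frac1{nT}\sum_{i=1}^n\sum_{t=1}^T\ell(f(\w,\x_i,\br_{it}),y_i).
\]
For $T=\infty$, an average over $t$ means an expectation over the mask.

We denote positive universal constants by $c$, and positive constants depending only on $p$ by $c_p$ and $C_p$. Their values may change from line to line.

\section{General Rademacher Generalization Bounds}\label{sec:gen}
An empirical risk with repeated masks has two sources of randomness, with sample sizes $n$ and $nT$. The following definition allows us to separate them.

\begin{definition}
For $T\in\{1,2,\dots,\infty\}$, let
\[
\Rad_{n,T}(\ell\circ\F_\W)=E\sup_{\w\in\W}\frac1n\sum_{i=1}^n\epsilon_i\,\frac1T\sum_{t=1}^T\ell(f(\w,\x_i,\br_{it}),y_i).
\]
For $\ell(z,y)=z$ we write $\Rad_{n,T}(\F_\W)$, so that $\Rad_{n,1}(\F_\W)=\Rad_n(\F_\W)$.
\end{definition}

Our bounds involve the function
\[
\Gamma_N(h)=\frac{2h}{N\arcosh(1+h/(Nq))},\qquad\Gamma_N=\Gamma_N(H),\qquad\Gamma_\infty(h)=0.
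\]
Since $\ln(1+y+\sqrt{2y})\le\arcosh(1+y)\le\sqrt{2y}$ and $1/\ln(1+z)\le1/z+1/2$, we have
\begin{equation}\label{eq:Gamma}
\sqrt{\frac{2qh}N}\le\Gamma_N(h)\le\min\Big\{\sqrt{\frac{2qh}N}+\frac hN,\ \frac{2h}{N\ln(1+h/(Nq))}\Big\}.
\end{equation}

\begin{thm}\label{thm:gen}
Suppose that $E_\br|f(\w,\x,\br)|\le q$ for all $\w$ and $\x$. Suppose also that, for all $N$, all fixed inputs $\x_1,\dots,\x_N$ and all $\lambda>0$,
\begin{equation}\label{eq:mgf}
E\exp\Big(\lambda\sup_\w\sum_{i=1}^N\epsilon_if(\w,\x_i,\br_i)\Big)\le\exp\big(H+Nq(\cosh\lambda-1)\big).
\end{equation}
Then
\begin{equation}\label{eq:split}
\Rad_n(\F_\W)\le\Gamma_n,\qquad
\Rad_{n,T}(\ell\circ\F_\W)\le\Rad_{n,\infty}(\ell\circ\F_\W)+2\Gamma_{nT}.
\end{equation}
Further, for $\delta\in(0,1)$, with probability at least $1-\delta$, all $\w\in\W$ satisfy
\begin{equation}\label{eq:gen}
R(\w)\le\hat R_T(\w)+2\Rad_{n,\infty}(\ell\circ\F_\W)+2\Gamma_{nT}\big(H+\ln(2/\delta)\big)+q\sqrt{2\ln(2/\delta)/n}.
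\end{equation}
\end{thm}

Section~\ref{sec:net} verifies the hypotheses for networks scaled to $\B=1$. In contrast to \cite[Theorem 1]{GZ}, the confidence terms also shrink with $q$. We need the contraction principle of \cite[Theorem 4.12]{LT} in a form that allows an offset.

\begin{lemma}\label{lem:con}
Let $\psi$ be convex and nondecreasing, let $a,h_1,\dots,h_n$ be bounded real functions of $\w$, and let each $\phi_i$ be $1$-Lipschitz with $\phi_i(0)=0$. Then
\[
E_\epsilon\psi\Big(\sup_\w\Big[a(\w)+\sum_i\epsilon_i\phi_i(h_i(\w))\Big]\Big)\le
E_\epsilon\psi\Big(\sup_\w\Big[a(\w)+\sum_i\epsilon_ih_i(\w)\Big]\Big).
\]
\end{lemma}
\begin{proof}
Remove the $\phi_i$ one at a time, conditioning on the other signs and absorbing the other terms into $a$. This reduces the claim to $n=1$. Let $U=\sup(a+h)$ and $V=\sup(a-h)$. For any $\w,\w'$, put $\alpha=a(\w)+\phi(h(\w))$ and $\beta=a(\w')-\phi(h(\w'))$. Then $\max\{\alpha,\beta\}\le\max\{U,V\}$ because $|\phi(t)|\le|t|$, and $\alpha+\beta\le U+V$ because $\phi$ is $1$-Lipschitz. For convex nondecreasing $\psi$, these two inequalities give $\psi(\alpha)+\psi(\beta)\le\psi(U)+\psi(V)$. Now take the supremum over $\w,\w'$.
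\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
The first bound follows from Eq.~\ref{eq:mgf} and Jensen's inequality, with $\cosh\lambda=1+H/(nq)$. For finite $T$, fix the examples and signs $\zeta_1,\dots,\zeta_n$, and let
\[
\Phi_\zeta=\sup_\w\sum_{i,t}\zeta_i\big(\ell(f(\w,\x_i,\br_{it}),y_i)-\bar\ell_\w(\x_i,y_i)\big).
\]
Symmetrization in the $nT$ independent masks, followed by Lemma~\ref{lem:con} and Eq.~\ref{eq:mgf}, gives
\[
Ee^{\lambda\Phi_\zeta/2}\le E\exp\Big(\lambda\sup_\w\sum_{i,t}\epsilon_{it}\ell(f(\w,\x_i,\br_{it}),y_i)\Big)\le e^{H+nTq(\cosh\lambda-1)}.
\]
Hence $E\Phi_\zeta\le2nT\Gamma_{nT}$, and taking $\zeta=\epsilon$ proves Eq.~\ref{eq:split}.

Next take all $\zeta_i=-1$, $h=H+\ln(2/\delta)$ and $\cosh\lambda=1+h/(nTq)$. Markov's inequality gives $\sup_\w(\hat R_\infty-\hat R_T)\le2\Gamma_{nT}(h)$ with probability at least $1-\delta/2$. Finally, $\sup_\w(R-\hat R_\infty)$ has mean at most $2\Rad_{n,\infty}(\ell\circ\F_\W)$ by symmetrization. Since $|\bar\ell_\w|\le q$, it changes by at most $2q/n$ when one example is replaced. McDiarmid's inequality and a union bound give Eq.~\ref{eq:gen}.
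\end{proof}

For the lower bounds we use the following result of Talagrand.

\begin{lemma}[{\cite{Tal}; see \cite[Theorem 2.7]{BL}}]\label{lem:sud}
If $\mathbf t_1,\dots,\mathbf t_N\in[-1,1]^n$ and $\|\mathbf t_l-\mathbf t_{l'}\|^2\ge\nu$ for all $l\ne l'$, then
$E_\epsilon\max_l\langle\epsilon,\mathbf t_l\rangle\ge c\min\{\sqrt{\nu\ln N},\nu\}$.
\end{lemma}

\section{Dropouts on Shallow and Deep Networks}\label{sec:net}
In the proofs we take $L=\hat B=B_0=\dots=B_k=1$ and allow layer $j$ its own activation $\sigma_j$. To justify this, put $s_1=\hat BB_0$ and $s_{j+1}=LB_js_j$. Divide the inputs by $\hat B$, the weights of layer $j$ by $B_j$, and $z^{[j]}$ by $s_j$. Then use the $1$-Lipschitz functions $\sigma_j(t)=\sigma(s_jt)/(Ls_j)$ and $\ell(\B t,y)/\B$. All complexities and risks are thereby divided by $s_{k+1}=\B$.

A \emph{path} $\pi=(u_1,\dots,u_k)$ selects one unit in each hidden layer, and we set $u_{k+1}=1$. There are $M=m_1\cdots m_k$ paths. Define
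\[
\chi(\pi)=\prod_{j=1}^kr^{[j]}_{u_{j+1},u_j}\sim\text{Bern}(p^k),\qquad
\eta(\pi)=r^{[0]}_{u_1,1}\chi(\pi)\sim\text{Bern}(q).
\]
Write $\chi_i$ and $\eta_i$ for their values under the mask $\br_i$, and let
\[
K_n=E\max_\pi\sum_{i=1}^n\chi_i(\pi),\qquad P_n=E\max_\pi\sum_{i=1}^n\epsilon_i\eta_i(\pi).
\]
Thus $K_n\le n$ is the expected largest number of examples sharing a surviving path.

All our lower bounds hold for the \emph{relu instance}, in which $\sigma(t)=L\max\{t,0\}$ and $\x=(\hat B,0,\dots,0)$ almost surely. In this instance, weights $1$ along $\pi$ and $0$ elsewhere realize $f=\eta(\pi)$. Changing the sign of the last weight realizes $-\eta(\pi)$.

Suppose that $\pi$ and $\pi'$ differ in at least $D$ layers. The gates of $\pi'$ leaving those layers are independent of each other and of $\eta(\pi)$. Hence $\Pr(\eta(\pi)=\eta(\pi')=1)\le qp^D$, and
\begin{equation}\label{eq:sep}
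\Pr(\eta(\pi)\ne\eta(\pi'))\ge2q(1-p^D).
\end{equation}

\subsection{Shallow Network without Hidden Layer}
Both upper bounds for deep networks will reduce to estimates for linear functions.

\begin{lemma}\label{lem:lin}
(i) Let $Y_1,\dots,Y_N\in\mathbb R^d$ be independent of each other and of the signs, with $\|Y_i\|\le1$ and $E\|Y_i\|^2\le q$. Then, for $\lambda>0$,
\[
E\exp\Big(\lambda\Big\|\sum_i\epsilon_iY_i\Big\|\Big)\le2e^{Nq(\cosh\lambda-1)}.
\]
(ii) Let $\|\x_i\|\le1$ for $i\in[n]$, and put $\beta_l=(\sum_ix_{il}^2)^{1/2}$. Then, for $\theta\ge0$,
\[
E_\epsilon\sup_{\|\w\|\le1}\Big[\sum_i\epsilon_i\langle\w,\x_i\rangle-\theta\sum_l\beta_l|w_l|\Big]\le2\sqrt n\,e^{-\theta^2/4}.
\]
\end{lemma}

Part (i) is a standard Hilbert space estimate of the kind found in \cite{Pin}. In part (ii) the penalty is linear in $|w_l|$, so dropout multiplies its mean by $p$. A Euclidean penalty would only gain $\sqrt p$.

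\begin{proof}
(i) For vectors $\mathbf a,\mathbf b$, the two numbers $\|\mathbf a\pm\mathbf b\|^2$ lie between the two numbers $(\|\mathbf a\|\pm\|\mathbf b\|)^2$ and have the same mean. Convexity of $t\mapsto\cosh\sqrt t$ therefore gives $E_\epsilon\cosh\|\mathbf a+\epsilon\mathbf b\|\le\cosh\|\mathbf a\|\cosh\|\mathbf b\|$. It also gives $\cosh(\lambda t)\le1+t^2(\cosh\lambda-1)$ on $[0,1]$. By induction,
\[
E\cosh\Big(\lambda\Big\|\sum_i\epsilon_iY_i\Big\|\Big)\le\prod_iE\cosh(\lambda\|Y_i\|)\le(1+q(\cosh\lambda-1))^N,
\]
and it remains to use $e^t\le2\cosh t$.

(ii) Let $\xi_l=\sum_i\epsilon_ix_{il}$. By the Cauchy--Schwarz inequality, the supremum is at most $(\sum_l(|\xi_l|-\theta\beta_l)_+^2)^{1/2}$. Hoeffding's inequality gives
\[
E(|\xi_l|-\theta\beta_l)_+^2\le\beta_l^2\int_0^\infty4te^{-(\theta+t)^2/2}\,dt\le4\beta_l^2e^{-\theta^2/2}.
\]
The claim follows from $\sum_l\beta_l^2\le n$ and Jensen's inequality.
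\end{proof}

\subsection{Deep Network with $k$ Hidden Layers}
We now determine the complexity studied in \cite{GZ}.

\begin{thm}\label{thm:deep}
For each type of dropout, every distribution with $\|\x\|\le\hat B$ and every $L$-Lipschitz activation with $\sigma(0)=0$,
\begin{equation}\label{eq:upper}
\Rad_n(\F_\W)\le\B\min\{\Gamma_n,K_n/n\}\le\B\big(\sqrt{2qH/n}+H/n\big).
\end{equation}
If all $m_j\ge2$, then the relu instance satisfies, for every $n$,
\begin{equation}\label{eq:lower}
\Rad_n(\F_\W)\ge\B P_n/n\ge c\,p(1-p)\,\B\min\{\Gamma_n,K_n/n\}.
\end{equation}
If also $nq\ge H$, it satisfies $\Rad_n(\F_\W)\ge c(1-p)\B\sqrt{qH/n}$.
\end{thm}

For each $p<1$ and each $k\ge1$, the last statement contradicts Eq.~\ref{eq:GZ} once the widths are large. There is also a small counterexample. Take the relu instance with $\B=1$, $n=1$, $k=2$, $m_1=m_2=3$ and $p=1/2$. Choosing open gates from the output downwards finds a path with $\eta(\pi)=1$ with probability $(7/8)^2/2$. Hence $\Rad_1(\F_\W)\ge49/128>0.38$, whereas $\sqrt q<0.36$. The argument in \cite{GZ} breaks at its Eq.~16, and at the same step for deep networks, where a maximum over hidden units is replaced by the first unit. Different units have different gates, and the supremum can select the unit whose gates best fit the signs.

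\begin{proof}
\emph{Upper bound.} Let $\mu_\w(\pi)=\prod_{j=1}^k|w^{[j]}_{u_{j+1},u_j}|$, so that $\sum_\pi\mu_\w(\pi)\le1$. Using $|\sigma_j(t)|\le|t|$ in every layer, we get
\[
|f(\w,\x,\br)|\le\sum_\pi\mu_\w(\pi)\chi(\pi)\sum_lr^{[0]}_{u_1,l}|w^{[0]}_{u_1,l}x_l|.
\]
Since $\sum_l|w^{[0]}_{u_1,l}x_l|\le1$, this gives both $n\Rad_n(\F_\W)\le K_n$ and $E_\br|f|\le q$.

To verify Eq.~\ref{eq:mgf}, fix $N$ inputs and masks. Let $z^{[j]}_{i,v}(\w)$ be the value of $z^{[j]}_v$ at $(\x_i,\br_i)$. For $\alpha\in\{0,1\}^N$, put
\[
Z_{j,v}(\alpha)=\sup_\w\sum_i\epsilon_i\alpha_iz^{[j]}_{i,v}(\w).
\]
Fix $j\in[k]$ and $v$, and write $\alpha^u_i=\alpha_ir^{[j]}_{i,v,u}$. Since $\|\w^{[j]}_v\|_1\le1$ and $\sigma_j(0)=0$,
\[
Z_{j+1,v}(\alpha)\le\max_{u\in[m_j]}\max_{\zeta=\pm1}\sup_\w\sum_i\epsilon_i\,\zeta\sigma_j\big(\alpha^u_iz^{[j]}_{i,u}(\w)\big).
\]
Exponentiate, bound the maximum by a sum, and apply Lemma~\ref{lem:con} to each term. This yields
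\[
E_\epsilon e^{\lambda Z_{j+1,v}(\alpha)}\le2\sum_{u=1}^{m_j}E_\epsilon e^{\lambda Z_{j,u}(\alpha^u)}.
\]
Iterating from the output with $\alpha=\mathbf 1$, we obtain
\[
E_\epsilon e^{\lambda Z_{k+1,1}(\mathbf 1)}\le2^k\sum_\pi E_\epsilon\exp\Big(\lambda\Big\|\sum_i\epsilon_iY_i(\pi)\Big\|\Big),\qquad
Y_i(\pi)=\chi_i(\pi)\,\x_i\odot\br^{[0]}_{i,u_1}.
\]
Now average over the masks. For each $\pi$, the vectors $Y_i(\pi)$ satisfy the hypotheses of Lemma~\ref{lem:lin}(i). As $2^{k+1}M=e^H$, Eq.~\ref{eq:mgf} holds. Theorem~\ref{thm:gen} and Eq.~\ref{eq:Gamma} complete the proof of Eq.~\ref{eq:upper}.

\emph{Lower bound.} Every $\eta(\pi)$ is realized in the relu instance, so $n\Rad_n(\F_\W)\ge P_n$. Let $\nu=nq(1-p)$. By Eq.~\ref{eq:sep}, for $\pi\ne\pi'$ the variable $\Delta=\sum_i(\eta_i(\pi)-\eta_i(\pi'))^2$ is binomial with mean at least $2\nu$.

If $\nu<8$, two paths suffice:
\[
P_n\ge\tfrac12E\Big|\sum_i\epsilon_i(\eta_i(\pi)-\eta_i(\pi'))\Big|\ge\tfrac12\Pr(\Delta\ge1)\ge\tfrac12(1-e^{-2\nu})\ge c\nu.
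\]
If $\nu\ge8$, fix $N=\min\{M,\lfloor e^{\nu/8}\rfloor\}$ paths, so that $\ln N\ge\min\{\ln M,\nu/16\}$. Chernoff's bound gives $\Pr(\Delta\le\nu)\le e^{-\nu/4}$ for each pair. Hence, with probability at least $1/2$, all pairs have $\Delta\ge\nu$. On this event we apply Lemma~\ref{lem:sud}, and off it the expected maximum over the signs is nonnegative.

In both cases $P_n\ge c\min\{\sqrt{\nu\ln M},\nu\}$. Since $M\ge2^k$, we have $H\le3\ln M$, and so
\begin{equation}\label{eq:P}
P_n\ge c(1-p)\min\{\sqrt{nqH},\,nq\}.
\end{equation}
If $nq\ge H$, this proves the last statement of the theorem. It also proves Eq.~\ref{eq:lower}, because then $n\Gamma_n\le3\sqrt{nqH}$ by Eq.~\ref{eq:Gamma}.

If $nq<H$, choose the first path maximizing $\sum_i\chi_i(\pi)$. The gates leaving the input layer are independent of all the $\chi_i$, so for this path $E\sum_i\eta_i(\pi)=pK_n$. By symmetrization,
\[
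pK_n\le E\max_\pi\sum_i\eta_i(\pi)\le nq+2P_n.
\]
Eq.~\ref{eq:P} now reads $c(1-p)nq\le P_n$. Therefore $P_n\ge c\,p(1-p)K_n$, which proves Eq.~\ref{eq:lower}.
\end{proof}

\subsection{Deep Network with Equal Widths}
For equal widths we can eliminate $K_n$ from Theorem~\ref{thm:deep} and identify the leading constant.

\begin{thm}\label{thm:equal}
Let $p<1$ and $m_1=\dots=m_k=m\ge2$.

(i) If $k\le e^{\sqrt m}$, then $K_n/n\ge c_p\min\{1,\Gamma_n\}$ for every $n$. Consequently, the relu instance satisfies
\[
c_p\B\min\{1,\Gamma_n\}\le\B P_n/n\le\Rad_n(\F_\W)\le\B\min\{1,\Gamma_n\}.
\]

(ii) For the relu instance and fixed $p$,
\[
\liminf_{n\to\infty}\frac{\Rad_n(\F_\W)}{\B\sqrt{2qH/n}}\longrightarrow1\qquad\text{as }\min\{k,m\}\to\infty.
\]
\end{thm}

Part (ii) shows that the constant $\sqrt2$ in Eq.~\ref{eq:upper} cannot be lowered at any nonzero dropout rate. Part (i) shows that, for a fixed sample size, the exponential reduction reaches a floor. Indeed, let $\gamma=\min\{1,(\ln m)/n\}$. The function $\Gamma_n(h)$ increases with $h$, and $H\ge nk\gamma$. Hence $\Gamma_n\ge2k\gamma/\arcosh(1+k/q)\ge c_p\gamma$. The worst-case complexity thus stays above $c_p\B\gamma$ at all depths up to $e^{\sqrt m}$.

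\begin{proof}
(i) If $nq\ge H$, then $K_n\ge nq\ge n\Gamma_n/3$. Assume $nq<H$, and put $\Lambda=\ln(1+H/(nq))\ge\ln2$. By Eq.~\ref{eq:Gamma}, it suffices to prove
\begin{equation}\label{eq:goal}
K_n\ge c_p\min\{n,H/\Lambda\}.
\end{equation}
We use $H\le3k\ln m$ throughout.

We first build a path greedily. Let $s_0=\min\{n,1+\lfloor\ln m/(4\ln(1/p))\rfloor\}$, so that $p^{s_0}\ge pm^{-1/4}$. For $j=k,\dots,1$, choose a unit $u_j$ whose gate to $u_{j+1}$ is open in each of the first $s_0$ masks. Given the earlier steps, a step fails with probability $(1-p^{s_0})^m\le e^{-pm^{3/4}}$. All steps therefore succeed with probability at least $(1-e^{-pm^{3/4}})^{e^{\sqrt m}}$. This number is positive for each $m$ and tends to $1$, so it is at least $c_p$. Thus
\[
K_n\ge c_p\min\{n,\ln m\}.
\]
This proves Eq.~\ref{eq:goal} when $m<16$ (so that $k\le e^4$), when $H/\Lambda<12$, and when $\Lambda\ge(k/4)\ln(1/p)$, because in each of these cases $H/\Lambda\le C_p\ln m$.

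In the remaining case $m\ge16$, $H/\Lambda\ge12$ and $e^\Lambda\le p^{-k/4}$. Let $s=\min\{n,\lfloor H/(12\Lambda)\rfloor\}$. Then $1\le s\le H$ and $s\ge\min\{n,H/\Lambda\}/24$. Let $X$ count the pairs $(I,\pi)$ such that $I\subseteq[n]$, $|I|=s$ and $\chi_i(\pi)=1$ for all $i\in I$. Each pair is counted with probability $p^{ks}$. Since
\[
K_n\ge s\Pr(X>0)\ge s(EX)^2/EX^2,
\]
it remains to show that $EX^2\le C_p(EX)^2$.

Suppose that $|I\cap I'|=a$ and that $\pi,\pi'$ agree in $b$ layers. Then $(I,\pi)$ and $(I',\pi')$ are both counted with probability at most $p^{2ks-ab}$. Choose the two pairs independently and uniformly. Then $a$ and $b$ are independent, $b$ is Binomial$(k,1/m)$, and for $t\ge1$,
\[
Et^a=E\sum_{J\subseteq I}(t-1)^{|J|}\mathbf 1[J\subseteq I']\le\big(1+(t-1)s/n\big)^s.
\]
It follows that
\[
\frac{EX^2}{(EX)^2}\le Ep^{-ab}\le Ee^{g(b)},\qquad g(b)=s\ln\Big(1-\frac sn+\frac snp^{-b}\Big).
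\]
The function $g$ is convex, with $g(0)=0$ and $g(k)\le s\Lambda\le H/12\le(k/4)\ln m$. Hence $e^{g(b)}\le m^{b/4}$.

If $m\ge k^2$, this gives $Ee^{g(b)}\le(1+m^{-3/4})^k\le e$. Now let $m<k^2$. Since $m\ge16$, we have $\Pr(b\ge k/2)\le2^km^{-k/2}\le m^{-k/4}$, so the event $b\ge k/2$ contributes at most $1$ to $Ee^{g(b)}$. For $b<k/2$, we use $H/n\le qe^\Lambda\le p^{3k/4}$ to obtain
\[
g(b)\le\frac{H^2}np^{-k/2}\le Hp^{k/4}\le6kp^{k/4}\ln k\le C_p.
\]
This proves Eq.~\ref{eq:goal}. The displayed bounds in (i) then follow from Theorem~\ref{thm:deep}.

(ii) Let $D=\lceil\sqrt k\rceil$, and let $\mathcal C$ be a maximal set of paths that differ pairwise in at least $D$ layers. At most $2^km^D$ paths differ from a given one in fewer than $D$ layers. This gives the Gilbert--Varshamov bound $|\mathcal C|\ge2^{-k}m^{k-D}$, and so $\ln|\mathcal C|/H\to1$ as $\min\{k,m\}\to\infty$.

For fixed $k$ and $m$, the vector $(n^{-1/2}\sum_i\epsilon_i\eta_i(\pi))_{\pi\in\mathcal C}$ has bounded second moments and converges in law to a centered Gaussian vector $G$. Hence $\liminf_nP_n/\sqrt n\ge E\max_{\pi\in\mathcal C}G_\pi$. By Eq.~\ref{eq:sep}, $E(G_\pi-G_{\pi'})^2\ge2q(1-p^D)$ for $\pi\ne\pi'$. The Sudakov--Fernique comparison with independent Gaussians of variance $q(1-p^D)$ gives
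\[
E\max_{\pi\in\mathcal C}G_\pi\ge(1-o(1))\sqrt{2q(1-p^D)\ln|\mathcal C|}=(1-o(1))\sqrt{2qH}.
\]
Eq.~\ref{eq:upper} supplies the matching upper bound.
\end{proof}

\subsection{Deep Network with $T$ Masks per Example}
The factor $H$ arises because the weights can fit the sampled masks. Averaging over more masks removes this effect and exposes a larger reduction.

\begin{thm}\label{thm:many}
For each type of dropout, every distribution with $\|\x\|\le\hat B$, every $L$-Lipschitz activation with $\sigma(0)=0$ and every $1\le T\le\infty$,
\begin{equation}\label{eq:many}
\Rad_{n,T}(\ell\circ\F_\W)\le\B\Big(3p^{k+1}\sqrt{\frac{(k+1)\ln(2/p)}n}+2\Gamma_{nT}\Big).
\end{equation}
The relu instance satisfies $\Rad_{n,T}(\F_\W)\ge\B p^{k+1}/\sqrt{3n}$. Under the assumptions of Theorem~\ref{thm:equal}(i), it also satisfies $\Rad_{n,T}(\F_\W)\ge c_p\B\min\{1,\Gamma_{nT}\}$.
\end{thm}

For $T=\infty$, the bound involves neither the widths nor the input dimension. The dropout factor is $\rho^{k+1}$ for Types I and II and $\rho^{2(k+1)}$ for Type III, the squares of the factors stated in \cite{GZ}. For $T\le1/q$, the first term in Eq.~\ref{eq:many} is at most $C_p\Gamma_{nT}$ by Eq.~\ref{eq:Gamma}. Since also $|f|\le\B$, the worst-case order in that range is exactly $\B\min\{1,\Gamma_{nT}\}$ in the setting of Theorem~\ref{thm:equal}(i).

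Combining the theorem with Eq.~\ref{eq:gen} and writing $h=H+\ln(2/\delta)$, we find that with probability at least $1-\delta$, all $\w\in\W$ satisfy
\[
R(\w)\le\hat R_T(\w)+\B\Big(\frac q{\sqrt n}\Big[6\sqrt{(k+1)\ln(2/p)}+\sqrt{2\ln(2/\delta)}\Big]+2\sqrt{\frac{2qh}{nT}}+\frac{2h}{nT}\Big).
\]
These reductions concern the model of \cite{GZ}, in which surviving weights are not rescaled. The mean absolute output is itself at most $q\B$. Thus the averaged complexity follows the scale of the output, whereas with one mask and $nq\ge H$ the worst case exceeds $q\B/\sqrt n$ by a factor of order $\sqrt{H/q}$.

\begin{proof}
\emph{Upper bound.} By Eq.~\ref{eq:split}, it suffices to treat $T=\infty$. Fix the examples, and define $\beta_l$ as in Lemma~\ref{lem:lin}(ii). In this part of the proof, $f(\w,\x)$ and $z^{[j]}_v(\w,\x)$ refer to the network with all gates open. Thus $f(\w,\x,\br)=f(\w\odot\br,\x)$, where $\w\odot\br\in\W$. Define a weighted path norm by
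\[
\tau^{[1]}_v(\w)=\sum_l\beta_l|w^{[0]}_{v,l}|,\qquad
\tau^{[j+1]}_v(\w)=\sum_u|w^{[j]}_{v,u}|\tau^{[j]}_u(\w),\qquad\tau=\tau^{[k+1]}_1.
\]
Then $\tau(\w)\le\sqrt n$. Each monomial of $\tau$ contains one weight from each of the $k+1$ layers, so $E_\br\tau(\w\odot\br)=q\tau(\w)\le q\sqrt n$.

By linearity of expectation, we may use one common mask for all examples. For every $\w\in\W$ and $\theta\ge0$, this gives
\begin{align}
\sum_i\epsilon_i\bar\ell_\w(\x_i,y_i)
&\le\theta q\sqrt n+E_\br\Big[\sum_i\epsilon_i\ell(f(\w\odot\br,\x_i),y_i)-\theta\tau(\w\odot\br)\Big]\nonumber\\
&\le\theta q\sqrt n+\sup_{\w'\in\W}\Big[\sum_i\epsilon_i\ell(f(\w',\x_i),y_i)-\theta\tau(\w')\Big].\label{eq:offset}
\end{align}
The right-hand side contains no mask. Let
\[
V_j=E_\epsilon\sup_\w\Big[\sum_i\epsilon_iz^{[j]}_1(\w,\x_i)-\theta\tau^{[j]}_1(\w)\Big].
\]
By Lemma~\ref{lem:con}, the supremum in Eq.~\ref{eq:offset} has mean at most $V_{k+1}$. To compare $V_{j+1}$ with $V_j$, put
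\[
U_\pm=\sup_\w\Big[\pm\sum_i\epsilon_i\sigma_j(z^{[j]}_u(\w,\x_i))-\theta\tau^{[j]}_u(\w)\Big].
\]
With all gates open, the units of a layer can be permuted, so $U_\pm$ does not depend on $u$. Taking $\w=0$ shows that $U_\pm\ge0$, and Lemma~\ref{lem:con} gives $E_\epsilon U_\pm\le V_j$. The bracket defining $V_{j+1}$ equals
\[
\sum_u|w^{[j]}_{1,u}|\Big[\operatorname{sgn}(w^{[j]}_{1,u})\sum_i\epsilon_i\sigma_j(z^{[j]}_u(\w,\x_i))-\theta\tau^{[j]}_u(\w)\Big]\le U_++U_-.
\]
Hence $V_{j+1}\le2V_j$, and Lemma~\ref{lem:lin}(ii) yields $V_{k+1}\le2^{k+1}\sqrt n\,e^{-\theta^2/4}$. Choose $\theta=2\sqrt{(k+1)\ln(2/p)}$, so that $V_{k+1}\le q\sqrt n$. Since $\theta\ge2$, we obtain
\[
\Rad_{n,\infty}(\ell\circ\F_\W)\le(\theta+1)q/\sqrt n\le3q\sqrt{(k+1)\ln(2/p)/n}.
\]

\emph{Lower bounds.} The relu instance contains $\pm\eta(\pi)$, whose means are $\pm q$. Jensen's inequality over the masks and Khintchine's inequality give
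\[
\Rad_{n,T}(\F_\W)\ge\frac qnE\Big|\sum_i\epsilon_i\Big|\ge\frac q{\sqrt{3n}}.
\]
For finite $T$, let $\eta_{it}$ be the value of $\eta$ under $\br_{it}$, and let $\eta'_{it}$ be independent copies. The vectors $\eta_{it}-\eta'_{it}$, indexed by paths, are independent and symmetric. Therefore
\begin{align*}
2nT\,\Rad_{n,T}(\F_\W)&\ge2E\max_\pi\Big|\sum_{i,t}\epsilon_i\eta_{it}(\pi)\Big|
\ge E\max_\pi\sum_{i,t}\epsilon_i(\eta_{it}(\pi)-\eta'_{it}(\pi))\\
&=E\max_\pi\sum_{i,t}\epsilon_{it}(\eta_{it}(\pi)-\eta'_{it}(\pi))
\ge E\max_\pi\sum_{i,t}\epsilon_{it}(\eta_{it}(\pi)-q)=P_{nT},
\end{align*}
where the last inequality is Jensen's inequality over $\eta'$. Theorem~\ref{thm:equal}(i), applied with sample size $nT$, completes the proof.
\end{proof}

\section{Conclusion}\label{sec:con}
We have determined the worst-case dropout Rademacher complexity of norm-bounded deep networks for dropout of units, of weights and of both. With one mask per example, the reduction $p^{(k+1)/2}$ holds for large samples, but it necessarily comes with the square root of the logarithm of the number of paths. Averaging over masks removes the widths and improves the reduction to $p^{k+1}$. Two questions are not settled here. Our lower-bound constants degenerate as $p\to1$, so we do not describe the transition to networks without dropout. For $T>1/q$, our upper and lower bounds can differ by a factor of order $\sqrt k$ at fixed $p$.

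\begin{thebibliography}{MZGW18}
\bibitem[ABMS21]{ABMS} R. Arora, P. Bartlett, P. Mianjy, and N. Srebro. Dropout: Explicit forms and capacity control. In \emph{ICML}, 2021.
\bibitem[BE76]{BE} B. Bollob\'as and P. Erd\H{o}s. Cliques in random graphs. \emph{Math. Proc. Cambridge Philos. Soc.}, 80, 1976.
\bibitem[BK19]{BK} A. Barron and J. Klusowski. Complexity, statistical risk, and metric entropy of deep nets using total path variation. arXiv:1902.00800, 2019.
\bibitem[BL14]{BL} W. Bednorz and R. Lata{\l}a. On the boundedness of Bernoulli processes. \emph{Ann. of Math.}, 180, 2014. Numbering as in arXiv:1305.4292.
\bibitem[GRS18]{GRS} N. Golowich, A. Rakhlin, and O. Shamir. Size-independent sample complexity of neural networks. In \emph{COLT}, 2018.
\bibitem[GZ16]{GZ} W. Gao and Z.-H. Zhou. Dropout Rademacher complexity of deep neural networks. \emph{Sci. China Inf. Sci.}, 59:072104, 2016. Statements and numbering as in arXiv:1402.3811.
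\bibitem[HG24]{HG} H. He and Z. Goldfeld. Information-theoretic generalization bounds for deep neural networks. arXiv:2404.03176, 2024.
\bibitem[HSK+12]{HSK} G. Hinton, N. Srivastava, A. Krizhevsky, I. Sutskever, and R. Salakhutdinov. Improving neural networks by preventing co-adaptation of feature detectors. arXiv:1207.0580, 2012.
\bibitem[LRS15]{LRS} T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: Localization through offset Rademacher complexity. In \emph{COLT}, 2015.
\bibitem[LT91]{LT} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem[McA13]{McA} D. McAllester. A PAC-Bayesian tutorial with a dropout bound. arXiv:1307.2118, 2013.
\bibitem[MZGW18]{MZGW} W. Mou, Y. Zhou, J. Gao, and L. Wang. Dropout training, data-dependent regularization, and generalization bounds. In \emph{ICML}, 2018.
\bibitem[NN26]{NN} J. Nakhleh and R. Nowak. Deep neural variation spaces: A unifying perspective on depth and complexity. arXiv:2607.05546, 2026.
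\bibitem[NTS15]{NTS} B. Neyshabur, R. Tomioka, and N. Srebro. Norm-based capacity control in neural networks. In \emph{COLT}, 2015.
\bibitem[Pin94]{Pin} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.}, 22, 1994.
\bibitem[Tal93]{Tal} M. Talagrand. Regularity of infinitely divisible processes. \emph{Ann. Probab.}, 21, 1993.
\bibitem[WKM20]{WKM} C. Wei, S. Kakade, and T. Ma. The implicit and explicit regularization effects of dropout. In \emph{ICML}, 2020.
\bibitem[WZZ+13]{WZZ} L. Wan, M. Zeiler, S. Zhang, Y. LeCun, and R. Fergus. Regularization of neural networks using DropConnect. In \emph{ICML}, 2013.
\bibitem[ZW18]{ZW} K. Zhai and H. Wang. Adaptive dropout with Rademacher complexity regularization. In \emph{ICLR}, 2018.
\end{thebibliography}
\end{document}
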